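\documentclass{article}
\usepackage{mathrsfs}
\usepackage{amsmath}
\usepackage{amssymb,amsfonts}
\def\PP{\mathscr{P}}
\def\one{\mathbf{1}}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}
\def\dist{\operatorname{dist}}
\def\osc{\operatorname{osc}}
\def\Mod{\operatorname{Mod}}
\newcommand{\av}[1]{\langle #1\rangle_\Omega}

\begin{document}

\title{The One-Sided Stability and the Large Deviation Speeds of Community Detecting Functions on Erd\H{o}s--R\'enyi Networks of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the martingale bounds on the concentration and stability of community detecting functions can be improved on Erd\H{o}s--R\'enyi networks with $N$ nodes and large average degree $d$. We treat the optimal modularity, with any number of communities, and the optimal partition into a fixed number of equal groups. Let $0<\varepsilon\le1/2$, let $\varepsilon^{-C}\le d\le N/2$ for a suitable constant $C$, and let $N$ be large. We prove that, with high probability, an adversary must change a fraction $\varepsilon^C$ of the edges to bring the optimum down to $1-\varepsilon$ times its mean, although a fraction $O(d^{-1/2})$ is enough to double it. For fixed $\varepsilon$, a relative deviation $\varepsilon$ has probability $e^{-\Theta(N)}$ upward and $e^{-\Theta(Nd)}$ downward. Thus the martingale exponent $\varepsilon^2N$ has the right order in $N$ and $d$ for the upper tail, where we improve $\varepsilon^2$ to $\varepsilon^{3/2}$, and is too small by the factor $d$ for the lower tail. The lower bound on the perturbed optimum also extends to K-bound and regular networks of large degree.
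\end{abstract}

\setlength{\parskip}{2ex}

\section{Introduction}
The communities of a network are often defined as the partition that optimizes a community detecting function, such as the modularity \cite{NG} or the graph bipartitioning function \cite{FA}. A random network has no planted communities, but its optimum is still positive. To interpret an observed value, one needs to know how the optimum fluctuates over an ensemble and how it responds to changes of the edges.

Zhang and Lim \cite{ZL} call these two properties concentration and stability. They bound the effect of one edge and then apply a martingale inequality. Both steps treat an increase and a decrease of the optimum alike. In this paper we show that the two directions have different orders of magnitude, and we find both orders.

Consider the Erd\H{o}s--R\'enyi (ER) network with $N$ nodes, average degree $d$ and about $\bar m=Nd/2$ edges. Its modularity has the order $d^{-1/2}$. Fix $0<\varepsilon\le1/2$, and suppose that $N$ is large and $\varepsilon^{-C}\le d\le N/2$, where $C$ is an absolute constant. This range includes both sparse and non-sparse networks. The table describes a change of the modularity by $\varepsilon$ times its mean. The constants in the last column may depend on $\varepsilon$.

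\begin{center}
\begin{tabular}{lcc}
\hline
 & bounded differences & this paper\\
\hline
edge changes needed for an increase & $\ge c\varepsilon\bar m/\sqrt d$ & $\Theta(\bar m/\sqrt d)$\\
edge changes needed for a decrease & $\ge c\varepsilon\bar m/\sqrt d$ & $\Theta(\bar m)$\\
$-\log\PP(\text{increase})$ & $\ge c\varepsilon^2N$ & $\Theta(N)$\\
$-\log\PP(\text{decrease})$ & $\ge c\varepsilon^2N$ & $\Theta(Nd)$\\
\hline
\end{tabular}
\end{center}

The main result is the lower bound in the second line, and it has three consequences.

Firstly, the apparent communities of a random network are very hard to erase. An adversary who sees the whole network can spoil a given partition. Unless a positive fraction of the edges is changed, some other partition is then almost as good as the old optimum.

Secondly, the lower tail is exponentially small in the number of edges. No greater speed is possible, since deleting all the edges has a cost of this order.

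Finally, a bound of this strength survives conditioning on events of probability $d^{-N}$. It therefore applies to ensembles with bounded degrees or equal degrees, where the edges are dependent.

We first study a general centered function. We show that its optimum hardly changes when a small linear number of homogeneous linear constraints is imposed, even if the constraints depend on the network. These constraints are then chosen to avoid the harmful eigenvectors of a perturbation. We apply the result to modularity, to graph bipartitioning and equal-size q-Potts partitions, and to K-bound networks.

\section{Background}
Fu and Anderson (1986) \cite{FA} related graph bipartitioning to the Sherrington--Kirkpatrick (SK) spin glass. Guimer\`a, Sales-Pardo and Amaral (2004) \cite{GSA} observed that fluctuations alone give random networks a substantial modularity. The relation between extremal cuts and spin glasses was proved by Dembo, Montanari and Sen \cite{DMS} and extended by Sen \cite{Sen}. McDiarmid and Skerman \cite{MS} proved that the ER modularity has the order $d^{-1/2}$, and Rybarczyk and Sulkowska \cite{RS} improved the constants.

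For constant edge probability, Theorems 6 and 8 of Zhang and Lim \cite{ZL} bound the probability of a relative deviation $\varepsilon$ by $O(e^{-c\varepsilon^2N})$, for two-group modularity and for bipartitioning. McDiarmid and Skerman \cite{MS} allow all partitions and all densities. They show that $k$ edge changes move the modularity of a network with $m$ edges by $O(k/m)$, and that a deviation $t$ has probability at most $2e^{-c\bar mt^2}$. These are the best earlier bounds known to us at this scale, and they give the middle column of the table.

More is known for Gaussian spin glasses with scalar spins. Talagrand \cite{Tal} computed the fractional moments of the partition function. Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat \cite{CGKLM} found the upper tail rate of the maximal energy for $\pm1$ spins, and proved that it is not quadratic when there is no external field. Aronow and Lopatto \cite{AL} obtained the sharp exponent $6/5$ for the SK model, which in that case is better than our $3/2$. Nearly orthogonal near optima were constructed in \cite{Cha,DEZ,CHL}. Huang and Sellke \cite{HS} used exponentially many of them to prove that the lower tail of a spherical model without external field has the speed $N^2$.

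The work \cite{HS} is the closest to ours, and we take from it the idea that many near optima protect the optimum from decreasing. The comparison of a system with a resampled copy comes from \cite{Cha,DEZ}. Three further difficulties arise here. The number and sizes of the optimal communities are unknown, so we need a bound for vector spins that is uniform in both and uses no symmetry between groups. The partitions are discrete and have no rotation invariance, which we overcome by linear programming duality. The networks may be sparse, and a perturbation may create nodes of very large degree. The main outside result we use is Panchenko's lower bound for vector spin glasses \cite{PanV}.

\section{General Model}
The ensemble $\Omega=ER[N,p]$ has independent edges of probability $p\le1/2$, and is not conditioned on connectivity. We write $\av{\cdot}$ for its average, and put
$$d=Np\ge1,\qquad \nu=d(1-p),\qquad \bar m=Nd/2 .$$
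A network $G$ has the adjacency matrix $A$, the degree vector $A\one$ and $m$ edges. Primes refer to a second network $G'$ on the same nodes, and $\dist(G,G')$ is the number of node pairs on which the two differ.

The letters $c,C$ denote positive absolute constants, unless stated otherwise. Every $o(\cdot)$ refers to $N\to\infty$ and is uniform in $p$. For matrices, $u\cdot v$ and $\|u\|$ are the Frobenius product and norm, and $\|u\|_1$ is the sum of the absolute values of the entries.

A \emph{fractional partition} into $q$ groups is an $N\times q$ matrix $x$ whose rows $x_i$ are probability vectors. It is a partition if each row is one of the basis vectors $e_1,\dots,e_q$. For a partition $\sigma$, we write $\sigma(i)$ for the group of node $i$. Given a probability vector $\rho\in\mathbb R^q$, fix group sizes $n_a$ with $|n_a-\rho_aN|<1$ and sum $N$, and let $S_\rho$ be the set of partitions with these sizes. We center the spins by
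$$w_a=e_a-\rho,\qquad \tau(x)=x-\one\rho^T .$$
Then $\sum_a\rho_aw_a=0$, the entries of $\tau(x)$ lie in $[-1,1]$, and its rows satisfy $|\tau_i|^2\le2$. Put $J_{ij}=(A_{ij}-p)/\sqrt\nu$ for $i\ne j$, and $J_{ii}=0$. The general function and its optimum are
\begin{equation}
h_G(\tau)=\sum_{i<j}J_{ij}\,\tau_i\cdot\tau_j=\tfrac12\tr(\tau^TJ\tau),\qquad
H_\rho(G)=\max_{\sigma\in S_\rho}h_G(\tau(\sigma)).
\end{equation}
We maximize, so our sign is opposite to that in \cite{ZL}. Let $H_\rho^{g}$ be the same optimum when the $J_{ij}$, $i<j$, are independent centered Gaussians of variance $1/N$.

{\bf Theorem 1} \emph{For every $q$ and $\rho$, the limit $P_\rho=\lim E[H^g_\rho]/N$ exists, and for $0<s\le1$,}
\begin{equation}
\limsup_{N\to\infty}\frac1N\log E\exp(sH^g_\rho)\le sP_\rho+Cs^3 ,
\end{equation}
\emph{where $C$ depends on neither $q$ nor $\rho$.}

{\bf Theorem 2} \emph{There is an absolute $c_0>0$ such that, if $0<t\le1$, $qd^{-1/6}\le c_0t$ and $N\ge N_0(\rho,t)$, then $\av{H_\rho}\ge(P_\rho-t/4)N$ and}
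\begin{equation}
\PP\big(H_\rho(G)\ge(P_\rho+t)N\big)\le\exp(-c_0t^{3/2}N).
\end{equation}

{\bf Theorem 3} \emph{There is an absolute $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $\min_a\rho_a\ge\eta$, $d\ge\eta^{-150}$ and $N\ge N_0(\rho,\eta)$. With probability at least $1-\exp(-\eta^{73}\bar m)$, every $G'$ with $\dist(G,G')\le\eta^{37}\bar m$ has a fractional partition $x$ for which $\tau=\tau(x)$ satisfies}
\begin{equation}\label{good}
\one^T\tau=0,\qquad (A'\one)^T\tau=0,\qquad
\tfrac12\tr(\tau^TA'\tau)\ge(P_\rho-Cq\sqrt\eta)N\sqrt\nu .
\end{equation}

The proofs are in the next two sections. We need the variance form of Azuma's inequality and two continuity lemmas.

{\bf Lemma 1} \emph{If $|f(G)-f(G')|\le\dist(G,G')$ for all $G,G'$, then $\Var f\le N\nu/2$, and for $t>0$,}
$$\PP(|f-\av f|>t)\le2\exp\Big(-\frac{t^2}{2\bar m+t}\Big).$$

This is Freedman's inequality \cite{Fre} for the edge exposure martingale, whose increments are bounded by $1$ and have conditional variance at most $p(1-p)$. In particular $\Var H_\rho\le2N$.

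{\bf Lemma 2} \emph{With probability at least $1-e^{-N}$, for all $q$ and all $\tau,\tau'\in[-1,1]^{N\times q}$,}
$$|h_G(\tau)-h_G(\tau')|\le Cq\Big(\sqrt{N\|\tau-\tau'\|_1}+N/\sqrt d\Big).$$

{\bf Proof of Lemma 2} For $y\in\{0,\pm1\}^N$ and $z\in\{\pm1\}^N$, the number $y^TJz$ is a sum of independent centered terms bounded by $2/\sqrt\nu$, with total variance at most $2\|y\|_1$. By Bernstein's inequality and a union bound over the $6^N$ pairs, with probability at least $1-e^{-N}$ they all satisfy
\begin{equation}\label{cut}
|y^TJz|\le C\Big(\sqrt{N\|y\|_1}+N/\sqrt d\Big).
\end{equation}
Any $y,z\in[-1,1]^N$ are the means of independent random vectors $Y,Z$ of these two types with $E\|Y\|_1=\|y\|_1$. So (\ref{cut}) extends to them by Jensen's inequality. Apply it to corresponding columns of $(\tau-\tau')/2$ and $(\tau+\tau')/2$. $\quad\Box$

We will use the following \emph{rebalancing}. If a partition $\sigma$ has group proportions $\hat\rho$, then moving at most $N\|\hat\rho-\rho\|_1+q$ nodes gives $\sigma'\in S_\rho$ with
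\begin{equation}\label{rebal}
\|(\sigma-\one\hat\rho^T)-(\sigma'-\one\rho^T)\|_1\le3N\|\hat\rho-\rho\|_1+2q .
\end{equation}
For Gaussian $J$ we have $E\|J\|_{op}\le2+o(1)$. If $\tau,\tau'$ have rows of squared length at most $2$, then
\begin{equation}\label{gcont}
|\tr(\tau^TJ\tau)-\tr(\tau'^TJ\tau')|\le C\|J\|_{op}\sqrt{N\|\tau-\tau'\|_1}.
\end{equation}

{\bf Lemma 3} \emph{The limits in Theorem 1 satisfy $0\le P_\rho\le1$ and $|P_\rho-P_{\rho'}|\le C\|\rho-\rho'\|_1^{1/2}$. If $\rho$ is uniform on $q\ge2$ groups, then $P_\rho>0$.}

{\bf Proof of Lemma 3} The first claim holds because the Gaussian process is centered and $\|\tau(\sigma)\|^2\le N+o(N)$ on $S_\rho$. The second follows from (\ref{rebal}) and (\ref{gcont}). For the third, two independent uniform elements of $S_\rho$ satisfy $\|\tau^T\tau'\|\le\frac12\|\tau^T\tau\|$ except with exponentially small probability. So there are exponentially many partitions that satisfy this pairwise, and Sudakov's minoration gives $E[H^g_\rho]\ge c(q)N$. $\quad\Box$

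\section{Concentration of the General Function}
In this section we prove Theorems 1 and 2. Zero entries of $\rho$ can be deleted, so we assume that there are none. With independent standard Gaussians $g_{ij}$, put
$$g(\sigma)=\frac1{\sqrt{2N}}\sum_{i,j=1}^Ng_{ij}\,\tau_i\cdot\tau_j .$$
Its off-diagonal part is the Gaussian version of $h_G$. Its diagonal part is independent of the rest and is bounded by $\sqrt{2/N}\sum_i|g_{ii}|$. It changes $E[H^g_\rho]$ and $\log E\exp(sH^g_\rho)$ by $O(\sqrt N)$, so for Theorem 1 we may take $H^g_\rho=\max_{S_\rho}g$. We have
$$E[g(\sigma)g(\sigma')]=\frac N2\|R(\sigma,\sigma')\|^2,\qquad R(\sigma,\sigma')=\frac1N\tau(\sigma)^T\tau(\sigma').$$
On $S_\rho$, $R(\sigma,\sigma)=D+o(1)$, where $D=\sum_a\rho_aw_aw_a^T$ has trace at most $1$.

Fix $\beta>1$. Take numbers $0<\zeta_0<\dots<\zeta_{r-1}<\zeta_r=\beta$, symmetric matrices $0=Q_0\preceq Q_1\preceq\dots\preceq Q_r\preceq D$, and $\lambda\in\mathbb R^q$. Let $z_j$ be independent centered Gaussian vectors with covariances $Q_j-Q_{j-1}$. Define
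\begin{eqnarray*}
X_r(y)&=&\frac1\beta\log\sum_a\rho_a\exp\beta(y\cdot w_a+\lambda_a),\\
X_j(y)&=&\frac1{\zeta_j}\log E\exp\zeta_jX_{j+1}(y+z_{j+1})\qquad(0\le j<r),
\end{eqnarray*}
and the Parisi functional
\begin{equation}\label{Psi}
\Psi(\zeta,Q,\lambda)=X_0(0)-\rho\cdot\lambda-\frac14\sum_{j=0}^{r-1}\zeta_j\big(\|Q_{j+1}\|^2-\|Q_j\|^2\big)+\frac\beta4\|D-Q_r\|^2 .
\end{equation}
Put $V(\zeta)=\min_{Q,\lambda}\Psi$ and $V_*=\inf_{r,\zeta}V(\zeta)$. The minimum is attained. Indeed, $Q$ ranges over a compact set, $\Psi$ is unchanged when a constant is added to all $\lambda_a$, and $X_0(0)\ge\max_a(\lambda_a+\beta^{-1}\log\rho_a)$ by Jensen's inequality. We write $\rho(\sigma)=\prod_i\rho_{\sigma(i)}$.

{\bf Theorem 4 (Panchenko)} \cite[Theorem 2]{PanV} \emph{Let $S^\xi_\rho$ consist of the partitions whose group proportions are all within $\xi$ of those in $\rho$. Then}
$$\lim_{\xi\downarrow0}\liminf_{N\to\infty}\frac1{\beta N}E\log\sum_{\sigma\in S^\xi_\rho}\rho(\sigma)e^{\beta g(\sigma)}\ \ge\ \inf_{r,\zeta,\lambda,\,Q:\,Q_r=D}\Psi(\zeta,Q,\lambda).$$

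To obtain this form from \cite{PanV}, give the mass $\rho_a$ to the spin $(w_a,e_a)\in\mathbb R^{2q}$. Take the 2-spin inverse temperature to be $\beta/\sqrt2$ on the first $q$ coordinates and $0$ on the others. The self-overlap constraint then restricts the proportions. The cascade parameters there are $\zeta_j/\beta$, the $Q_j$ are the upper left blocks of the matrices there, and $\beta\lambda_a$ is the value of the Lagrange term at the $a$-th spin.

The sum in Theorem 4 is at most $\exp(\beta\max_{S^\xi_\rho}g)$. So rebalancing and (\ref{gcont}) give
\begin{equation}\label{lower}
\liminf E[H^g_\rho]/N\ge V_* .
\end{equation}

We need two lemmas. The first is Guerra's bound \cite{Gue} for fractional moments, as in \cite{Tal,CGKLM}. Let $\Phi=\beta^{-1}\log\sum_{\sigma\in S_\rho}\rho(\sigma)e^{\beta g(\sigma)}$.

{\bf Lemma 4} \emph{For every $\zeta$, $\ \limsup(\zeta_0N)^{-1}\log Ee^{\zeta_0\Phi}\le V(\zeta)$.}

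{\bf Proof of Lemma 4} Fix $Q$ and $\lambda$. Let $(v_\alpha)_{\alpha\in\mathbb N^r}$ be the Ruelle cascade with parameters $\zeta_0/\beta,\dots,\zeta_{r-1}/\beta$, and let $\alpha\wedge\alpha'$ be the length of the common initial segment of $\alpha$ and $\alpha'$. Take the following independent centered Gaussian processes: copies $g_1,g_2,\dots$ of $g$, vectors $Z_i(\alpha)$ with covariance $Q_{\alpha\wedge\alpha'}$, and numbers $Y(\alpha)$ with covariance $\frac N2\|Q_{\alpha\wedge\alpha'}\|^2$. Put
$$U_1=g_{\alpha_1}(\sigma)+Y(\alpha),\qquad U_0=\sum_iZ_i(\alpha)\cdot\tau_i,$$
$$\varphi(t)=\frac1\beta E\log\sum_{\alpha}\sum_{\sigma\in S_\rho}v_\alpha\rho(\sigma)\exp\beta\big(\sqrt t\,U_1+\sqrt{1-t}\,U_0\big).$$
The covariance of $U_1$ minus that of $U_0$ is $\frac N2\|R(\sigma,\sigma')-Q_{\alpha\wedge\alpha'}\|^2$ if $\alpha_1=\alpha'_1$, and is zero otherwise. It is nonnegative, so Gaussian integration by parts gives
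$$\varphi(1)\le\varphi(0)+\frac{\beta N}4\|D-Q_r\|^2+o(N).$$
The recursion for averages over the cascade \cite[Theorem 2.9]{PanB} gives
$$\varphi(1)=\frac1{\zeta_0}\log Ee^{\zeta_0\Phi}+\frac N4\sum_{j<r}\zeta_j\big(\|Q_{j+1}\|^2-\|Q_j\|^2\big).$$
On $S_\rho$ we have $\sum_i\lambda_{\sigma(i)}=N\rho\cdot\lambda+o(N)$. Insert this term in $\varphi(0)$ and extend the sum to all partitions. The sum then factorizes over the nodes, and the same recursion gives $\varphi(0)\le N(X_0(0)-\rho\cdot\lambda)+o(N)$. $\quad\Box$

The second lemma uses the centering of the spins. It is a quantitative vector counterpart of the fact that, without external field, the origin lies in the support of the Parisi measure \cite{AC}. Relations of the type (\ref{stat}) below appear in \cite{CM}.

{\bf Lemma 5} \emph{For every $\zeta$ and $0<s\le1$ there is $\zeta'$ with $\zeta'_0\ge s$ and $V(\zeta')\le V(\zeta)+Cs^2$. The constant does not depend on $\beta,q,\rho$ or $r$.}

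{\bf Proof of Lemma 5} We first describe a minimizer $(Q,\lambda)$ for a given $\zeta$. Let $y_j=z_1+\dots+z_j$. Tilt the law of $(z_1,\dots,z_r)$ by the density
$$\prod_{j=1}^r\exp\zeta_{j-1}\big(X_j(y_j)-X_{j-1}(y_{j-1})\big),$$
and then draw a group $a$ with probability $\rho_a\exp\beta(y_r\cdot w_a+\lambda_a-X_r(y_r))$. Write $\tilde E$ for the resulting expectation. Differentiating the recursion gives
$$\mu_j:=\nabla X_j(y_j)=\tilde E[w_a\mid z_1,\dots,z_j].$$
Stationarity in $\lambda$ says that $a$ has the law $\rho$. Hence $\tilde E\mu_j=0$, and by the martingale property the matrices $T_j=\tilde E[\mu_j\mu_j^T]$ satisfy $0\preceq T_1\preceq\dots\preceq T_r\preceq D$.

By the heat equation, the derivative of $X_0(0)$ with respect to the covariance of $z_j$ is $\frac12(\tilde E\nabla^2X_j(y_j)+\zeta_{j-1}T_j)$. For $j<r$, its derivative with respect to the covariance of $z_{j+1}$ can be written as $\frac12(\tilde E\nabla^2X_j(y_j)+\zeta_jT_j)$. Also $\tilde E\nabla^2X_r(y_r)=\beta(D-T_r)$. Combining these with (\ref{Psi}), we get
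$$\frac{\partial\Psi}{\partial Q_j}=\frac12(\zeta_j-\zeta_{j-1})(Q_j-T_j)\qquad(1\le j\le r).$$
The segment from $Q$ to $T$ is admissible. The one-sided derivative of $\Psi$ along it is $-\frac12\sum_j(\zeta_j-\zeta_{j-1})\|Q_j-T_j\|^2$, and this cannot be negative. Therefore
\begin{equation}\label{stat}
\tilde E\mu_1=0,\qquad \tilde E[\mu_1\mu_1^T]=Q_1 .
\end{equation}

Next we differentiate in $t=\zeta_0$, assuming $t\le1$. Let $z$ be a standard Gaussian vector and put $f(z)=X_1(Q_1^{1/2}z)$. Let $E_u$ and $\Var_u$ refer to the density $e^{uf}/Ee^{uf}$. Since $X_0(0)=t^{-1}\log Ee^{tf}$,
\begin{equation}\label{dt}
\frac{\partial\Psi}{\partial t}=\frac1{t^2}\int_0^tu\Var_u(f)\,du-\frac14\|Q_1\|^2 .
\end{equation}
For every $Q$ and $\lambda$, the gradient of $X_1$ is an average of the $w_a$, so $|\nabla f|^2\le2$. By Gaussian concentration, $E(f-Ef)^4\le C$, and for $u\le1$ the density $e^{uf}/Ee^{uf}$ is within $Cu$ of $1$ in $L^2$. Thus $\Var_u(f)\le\Var f+Cu$. In particular (\ref{dt}) is bounded uniformly in $Q$ and $\lambda$.

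At a minimizer, (\ref{stat}) gives $E_t\nabla f=0$ and $E_t|\nabla f|^2=\|Q_1\|^2$. Hence $|E\nabla f|\le Ct$ and $E|\nabla f|^2\le\|Q_1\|^2+Ct$. If $b_k$ is the squared norm of the $k$-th Hermite component of $f$, then
$$\Var f=\sum_{k\ge1}b_k\le\frac12\sum_{k\ge1}kb_k+\frac{b_1}2=\frac12E|\nabla f|^2+\frac12|E\nabla f|^2\le\frac12\|Q_1\|^2+Ct .$$
So the terms $\|Q_1\|^2$ in (\ref{dt}) cancel, and $\partial\Psi/\partial t\le Ct$ at a minimizer.

It follows that $t\mapsto V(t,\zeta_1,\dots)$ is Lipschitz for $0<t\le\min(\zeta_1,1)$, and that its upper right derivative is at most $Ct$. Raising $\zeta_0$ from $t$ to $t'$ therefore increases $V$ by at most $C(t'^2-t^2)$. If $\zeta_0$ reaches $\zeta_1$, the first two steps of the recursion merge and $Q_1$ drops out of (\ref{Psi}), leaving the functional with $r-1$ levels. We continue until the first parameter is at least $s$. The increases add up to at most $Cs^2$. $\quad\Box$

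{\bf Proof of Theorem 1} The function $t^{-1}\log Ee^{t\Phi}$ is nondecreasing, and $H^g_\rho\le\Phi+\beta^{-1}N\log q+o(N)$. By Lemmas 4 and 5 and by (\ref{lower}),
$$\limsup\frac1{sN}\log Ee^{sH^g_\rho}\le\liminf\frac{E[H^g_\rho]}N+Cs^2+\frac{\log q}\beta .$$
Let $\beta\to\infty$. The left side is at least $\limsup E[H^g_\rho]/N$, so letting $s\to0$ also shows that the limit exists. $\quad\Box$

{\bf Proof of Theorem 2} We use Lindeberg's replacement in multiplicative form. Let $\beta=d^{1/6}$ and $\Lambda(J)=\beta^{-1}\log\sum_{S_\rho}\exp(\frac\beta2\tr\tau^TJ\tau)$. This differs from the optimum by at most $qNd^{-1/6}$.

As a function of one entry $y=J_{ij}$, it is convex with $|\Lambda'|\le2$, $|\Lambda''|\le C\beta$ and $|\Lambda'''|\le C\beta^2$. So for $0<s\le1$, the function $\phi=e^{s\Lambda}$ is convex and $|\phi'''(y)|\le Cs\beta^2e^{2|y|}\phi(0)$.

The ER entry and the Gaussian entry both have mean $0$, variance $1/N$ and $E[|y|^3e^{2|y|}]\le C/(N\sqrt d)$. The two values of $E\phi(y)$ are at least $\phi(0)$ by convexity. By Taylor's formula, their ratio in either order is at most $1+Cs\beta^2/(N\sqrt d)$. Replacing the entries one at a time, we obtain
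$$\big|\log\av{e^{sH_\rho}}-\log Ee^{sH^g_\rho}\big|\le CsqNd^{-1/6}.$$
Dividing by $s$ and letting $s\to0$ proves the claim on the mean. By Theorem 1 and Markov's inequality, the tail probability is at most $\exp N(-st/2+Cs^3+o(1))$ when $c_0$ is small. Take $s=c\sqrt t$. $\quad\Box$

\section{Stability of the General Function}
Throughout this section the assumptions of Theorem 3 hold, so $q\le1/\eta$. We call $\sigma\in S_\rho$ \emph{near optimal} for $G$ if $h_G(\tau(\sigma))\ge(P_\rho-\eta)N$.

We call $G$ \emph{rich} if, for every list $\mathcal L\subset[-1,1]^{N\times q}$ with $|\mathcal L|\le\exp(\eta^{32}N)$, some near optimal $\sigma$ satisfies $u\cdot\tau(\sigma)<\eta N$ for all $u\in\mathcal L$. The list may depend on $G$. Theorem 3 will follow from the next two lemmas.

{\bf Lemma 6} \emph{The network $G$ is rich with probability at least $3/4$.}

{\bf Proof of Lemma 6} Suppose not. We will construct an upward deviation that is too likely for Theorem 2. Put
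$$\gamma=\eta/2,\qquad b=\eta^{16},\qquad t=\eta^{21}/8 .$$
Theorem 2 applies with this $t$, because $qd^{-1/6}\le\eta^{24}$.

For each $G$ that is not rich, fix a nonempty list $\mathcal L(G)$ which shows this. For rich $G$ put $\mathcal L(G)=\{0\}$. Draw $G$, and then draw $u$ uniformly from $\mathcal L(G)$. Define
$$\theta_{ij}=\frac{b\sqrt\nu}{qN}\,u_i\cdot u_j,\qquad\text{so that}\quad|\theta_{ij}|\le\frac{b\sqrt\nu}N\le p .$$
Independently, mark each node pair with probability $\gamma$ and give it a uniform variable $U_{ij}\in[0,1]$. The networks $G^0$ and $G^1$ agree with $G$ on unmarked pairs. A marked pair is an edge of $G^0$ if $U_{ij}\le p$, and an edge of $G^1$ if $U_{ij}\le p+\theta_{ij}$. Let $\sigma$ be an optimal partition of $G^0$, chosen as a function of $G^0$, and write $\tau=\tau(\sigma)$.

The pair $(G,G^0)$ is exchangeable. Given $G^0$, the entries $J_{ij}(G)$ are independent with means $(1-\gamma)J_{ij}(G^0)$. Therefore
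$$E\big[(h_G(\tau)-(1-\gamma)H_\rho(G^0))^2\big]\le2N .$$
Use Chebyshev's inequality, the mean bound in Theorem 2, and $P_\rho\le1$. With probability $1-o(1)$ we get $H_\rho(G^0)\ge(P_\rho-t/2)N$, and $\sigma$ is near optimal for $G$. If moreover $G$ is not rich, some member of $\mathcal L(G)$ has product at least $\eta N$ with $\tau$. Hence
\begin{equation}\label{guess}
\PP\big(H_\rho(G^0)\ge(P_\rho-t/2)N,\ \ u\cdot\tau\ge\eta N\big)\ge\tfrac15\exp(-\eta^{32}N).
\end{equation}

Now condition on $G$ and $u$. The differences $J_{ij}(G^1)-J_{ij}(G^0)$ are independent and bounded by $1/\sqrt\nu$. Their means are $\gamma b\,u_i\cdot u_j/(qN)$, and their second moments are at most $1/(N\sqrt\nu)$. Apply Bernstein's inequality and a union bound over the at most $q^N$ partitions. Outside an event of probability $e^{-N}$, every partition in $S_\rho$, and in particular $\sigma$, satisfies
$$h_{G^1}(\tau)-h_{G^0}(\tau)\ge\frac{\gamma b}{2qN}\Big(\|u^T\tau\|^2-\sum_i|u_i|^2|\tau_i|^2\Big)-CqNd^{-1/4}.$$
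Here $\|u^T\tau\|^2\ge(u\cdot\tau)^2/q$, and the sum is at most $2qN$. So on the event in (\ref{guess}), the right side is at least $2tN-1-C\eta^{36}N\ge3tN/2$. Consequently
$$\PP\big(H_\rho(G^1)\ge(P_\rho+t)N\big)\ge\tfrac16\exp(-\eta^{32}N).$$

Given $G$, $u$ and the marks, the law of $G^1$ has a density with respect to that of $G^0$. The second moment of this density is at most
$$\prod_{i<j}\Big(1+\frac{\theta_{ij}^2}{p(1-p)}\Big)\le\exp(b^2N/2).$$
By the Cauchy--Schwarz inequality,
$$\PP\big(H_\rho(G^0)\ge(P_\rho+t)N\big)\ge\tfrac1{36}\exp(-3\eta^{32}N).$$
But $G^0$ has the law $ER[N,p]$, so Theorem 2 bounds this probability by $\exp(-c\eta^{63/2}N)$. This is a contradiction when $\eta_0$ is small and $N$ is large. $\quad\Box$

A perturbation can have eigenvalues much larger than $\sqrt d$, so approximate orthogonality to its eigenvectors is not enough. The next lemma gives exact orthogonality.

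{\bf Lemma 7} \emph{Let $G$ be rich, and let $W\subset\mathbb R^N$ be any subspace of dimension at most $\eta^{34}N$. There are a near optimal $\sigma$ and a fractional partition $x$ such that $\|x-\sigma\|_1\le3\eta N$ and the columns of $\tau(x)$ are orthogonal to $W$.}

{\bf Proof of Lemma 7} Let $\delta(\sigma)$ be the minimum of $\|x-\sigma\|_1$ over the fractional partitions with this orthogonality. There is at least one of them, namely $x=\one\rho^T$. Let $\mathcal W$ be the space of $N\times q$ matrices whose columns lie in $W$. By linear programming duality,
\begin{equation}\label{dual}
\delta(\sigma)=\max_{z\in\mathcal W}\sum_i\psi_{\sigma(i)}(z_i),\qquad
\psi_a(v)=\min_{y}\big(\|w_a-y\|_1+v\cdot y\big),
\end{equation}
where $y$ ranges over the convex hull of $w_1,\dots,w_q$.

Write $\osc(v)=\max_av_a-\min_av_a$ and $\bar\psi=\sum_a\rho_a\psi_a$. Then
$$\bar\psi(v)\le0,\qquad \psi_a(v)\le2-\eta\osc(v),$$
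$$|\psi_a(v)-\psi_{a'}(v)|\le2,\qquad |\psi_a(v)-\psi_a(v')|\le\osc(v-v').$$
For the first inequality, take $y=w_a$ in each $\psi_a$ and use $\sum_a\rho_aw_a=0$. For the second, take $y=w_{a'}$ with $v_{a'}$ minimal. The other two follow from $\|w_a-w_{a'}\|_1\le2$ and $|v\cdot y|\le\osc(v)$.

Consider the seminorm $|z|_*=\sum_i\osc(z_i)$ on $\mathcal W$. Since $\delta(\sigma)\ge0$, the second inequality shows that a maximizer in (\ref{dual}) has $|z|_*\le2N/\eta$. By comparing volumes, this ball has an $\eta N$-net $\mathcal N$ with
$$|\mathcal N|\le(1+4\eta^{-2})^{q\dim W}\le\exp(\eta^{32}N).$$
For $z\in\mathcal N$, define $u(z)\in[-1,1]^{N\times q}$ by $u(z)_{ia}=\frac12(\psi_a(z_i)-\bar\psi(z_i))$. Its rows are orthogonal to $\rho$, so
$$2u(z)\cdot\tau(\sigma)=\sum_i\big(\psi_{\sigma(i)}(z_i)-\bar\psi(z_i)\big)\ge\sum_i\psi_{\sigma(i)}(z_i).$$
Thus $\delta(\sigma)\le\eta N+2\max_{z\in\mathcal N}u(z)\cdot\tau(\sigma)$ for every $\sigma$. Apply the richness of $G$ to the list $\{u(z):z\in\mathcal N\}$. $\quad\Box$

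{\bf Proof of Theorem 3} Let $\mathcal R$ be the set of rich networks that satisfy the conclusion of Lemma 2. Its probability is at least $1/2$.

Suppose that $G\in\mathcal R$ and $\dist(G,G')\le\eta^{36}\bar m$. The matrix $\Delta=A'-A$ has $\|\Delta\|^2\le\eta^{36}Nd$, so at most $\eta^{35}N$ of its eigenvalues lie below $-\sqrt{\eta d}$. Let $W$ be spanned by their eigenvectors, $\one$ and $A'\one$. Take $x$ from Lemma 7 and put $\tau=\tau(x)$. Lemma 2 gives $h_G(\tau)\ge(P_\rho-Cq\sqrt\eta)N$. Since $A'=\sqrt\nu J+p(\one\one^T-I)+\Delta$ and $\|\tau\|^2\le2N$,
$$\tfrac12\tr(\tau^TA'\tau)\ge\sqrt\nu\,h_G(\tau)-(p+\sqrt{\eta d})N .$$
This proves (\ref{good}) for every $G'$ within distance $\eta^{36}\bar m$ of $\mathcal R$.

It remains to improve the probability. Apply Lemma 1 to $f(G)=\dist(G,\mathcal R)$. As $f=0$ with probability at least $1/2$, the variance bound gives $\av f\le\sqrt{2\bar m}$. Hence
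$$\PP\big(f>\tfrac12\eta^{36}\bar m\big)\le2\exp(-c\eta^{72}\bar m)\le\exp(-\eta^{73}\bar m).$$
Outside this event, every $G'$ within distance $\eta^{37}\bar m$ of $G$ is within distance $\eta^{36}\bar m$ of $\mathcal R$. $\quad\Box$

\section{Modularity}
The modularity matrix is $B=A-(A\one)(A\one)^T/2m$, and it satisfies $B\one=0$. For $2\le q\le\infty$, let
\begin{equation}
\Mod_q(G)=\frac1{2m}\max_\sigma\tr(\sigma^TB\sigma),
\end{equation}
where $\sigma$ ranges over the partitions into at most $q$ groups. We put $\Mod_q=0$ if $m=0$. The usual modularity is $\Mod_\infty$. The function in \cite{ZL} is $\Mod_2$, apart from its sign and a diagonal term that does not depend on the partition.

{\bf Theorem 5} \emph{There is an absolute constant $C$ with the following property. Let $F=\Mod_q$ with $2\le q\le\infty$, and let $0<\varepsilon\le1/2$. In the $ER[N,p]$ ensemble with $N\ge N_0(\varepsilon)$ and $\varepsilon^{-C}\le d\le N/2$:}

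\emph{(a) With probability at least $1-\exp(-\varepsilon^C\bar m)$, every $G'$ with $\dist(G,G')\le\varepsilon^C\bar m$ has $F(G')>(1-\varepsilon)\av F$.}

\emph{(b) With probability at least $1-\varepsilon$, some $G'$ with $\dist(G,G')\le C\bar m/\sqrt d$ has $F(G')\ge2\av F$.}

\emph{(c) The two tails satisfy}
\begin{eqnarray}
\exp(-2\bar m)\ \le&\PP\big(F\le(1-\varepsilon)\av F\big)&\le\ \exp(-\varepsilon^C\bar m),\label{down}\\
\exp(-CN)\ \le&\PP\big(F\ge(1+\varepsilon)\av F\big)&\le\ \exp(-\varepsilon^{3/2}N/C).\label{up}
\end{eqnarray}

The upward examples come from planting. Fix a partition into $k\ge2$ groups whose sizes differ by at most one, and a constant $L\ge1$ with $L^2\le d$. Put $\theta=L\sqrt d/N\le p$. Form $G^+$ from $G$ by adding each missing edge inside a group independently with probability $\theta/(1-p)$. Let $G^+$ have $m^+$ edges, of which $e^+$ lie inside groups.

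{\bf Lemma 8} \emph{For fixed $k$ and $L$, with probability $1-o(1)$,}
$$\dist(G,G^+)\le LN\sqrt d,\qquad \bar m/2\le m^+\le3\bar m,\qquad e^+-\frac{m^+}k\ge\frac{LN\sqrt d}{8k}.$$
\emph{Moreover, $\PP(G\in\mathcal A)\ge e^{-L^2N}\PP(G^+\in\mathcal A)^2$ for every set $\mathcal A$ of networks.}

{\bf Proof of Lemma 8} The edges of $G^+$ are independent. They have probability $p+\theta$ on the $N^2/2k+O(N)$ pairs inside groups, and $p$ elsewhere. So the mean of $e^+-m^+/k$ is $(1+o(1))(1-1/k)LN\sqrt d/2k$. All three quantities have variance $O(Nd)$, and Chebyshev's inequality gives the first claim. The density of $G^+$ with respect to $G$ has second moment at most $\exp(N^2\theta^2/(2p(1-p)))\le e^{L^2N}$. The Cauchy--Schwarz inequality gives the second claim. $\quad\Box$

{\bf Proof of Theorem 5} Put $\xi=c_1\varepsilon$, with a small absolute constant $c_1$. By the choice of $C$ we may assume $d\ge\xi^{-750}$. Suppose first that $q\le1/\xi$. Let
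$$P=\sup_{\rho}P_\rho,\qquad f_0=2\sqrt\nu/d,$$
where the supremum is over probability vectors with $q$ entries. By Lemma 3, $0<P_{(1/2,1/2)}\le P\le1$. By Lemma 1, $|m-\bar m|\le\xi\bar m$ outside an event of probability $2\exp(-c\xi^2\bar m)$.

We begin with the lower bound on $F$. Mix a maximizing $\rho$ with the uniform vector, giving the latter the weight $\xi^4$. The new $\rho$ has entries at least $\xi^5$ and satisfies $P_\rho\ge P-C\xi$. Apply Theorem 3 with $\eta=\xi^5$, and take $G'$ and $x$ as there. By $B'\one=0$ and (\ref{good}),
$$\tr(x^TB'x)=\tr(\tau^TB'\tau)=\tr(\tau^TA'\tau)\ge2(P-C\xi)N\sqrt\nu .$$
Choose the group of each node $i$ independently with the law $x_i$. If $d'_i$ are the degrees of $G'$, the resulting partition satisfies
$$E\tr(\sigma^TB'\sigma)-\tr(x^TB'x)=\sum_iB'_{ii}(1-|x_i|^2)\ge-\sum_i\frac{d_i'^2}{2m'}\ge-N .$$
Also $0<2m'\le(1+2\xi)Nd$. So with probability at least $1-\exp(-\xi^{400}\bar m)$,
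\begin{equation}\label{L}
F(G')\ge(P-C\xi)f_0\qquad\text{whenever }\dist(G,G')\le\xi^{185}\bar m .
\end{equation}

For the upper bound, let $\sigma$ be any partition with proportions $\hat\rho$, and put $\hat\tau=\sigma-\one\hat\rho^T$. Since $\one^T\hat\tau=0$,
$$\tr(\sigma^TB\sigma)=\tr(\hat\tau^TB\hat\tau)\le\tr(\hat\tau^TA\hat\tau)\le2\sqrt\nu\,h_G(\hat\tau).$$
Fix a finite $\xi^4$-net of the probability vectors in the norm $\|\cdot\|_1$. On the event of Lemma 2, (\ref{rebal}) gives $h_G(\hat\tau)\le\max_\rho H_\rho(G)+C\xi N$, with the maximum taken over the net. Apply Theorem 2 with $t=\xi$ to each member of the net. For large $N$ we obtain
\begin{equation}\label{U}
\PP\big(F\ge(P+C\xi)f_0\big)\le\exp(-c\xi^{3/2}N).
\end{equation}

If $q>1/\xi$, put $k=\lfloor1/\xi\rfloor$. Merging the groups of a partition at random into $k$ groups multiplies its score by $1-1/k$ on average, because $B\one=0$. This is the observation of Dinh and Thai \cite{DT}, and it gives
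$$\Mod_k\le\Mod_q\le(1-1/k)^{-1}\Mod_k$$
for every network. So (\ref{L}) and (\ref{U}) for $\Mod_k$ imply them for $\Mod_q$, with a larger absolute constant.

Since $0\le F\le1$ and the exceptional probabilities are exponentially small in $N$, we have $\av F=(P+O(\xi))f_0$. For small $c_1$, (\ref{L}) and (\ref{U}) now give (a) and the two upper bounds in (c).

A network with exactly one edge has $F=0$. These networks have total probability at least $(1-p)^{N^2/2}\ge e^{-2\bar m}$, which completes (\ref{down}).

Finally, apply Lemma 8 with $k=2$. If the two groups contain $e^+_1$ and $e^+_2$ edges, the planted partition has the score
$$\frac{e^+-m^+/2}{m^+}-\frac{(e^+_1-e^+_2)^2}{2(m^+)^2}.$$
Here $E(e^+_1-e^+_2)^2=O(Nd)$, so the score is at least $L/(25\sqrt d)$ with probability $1-o(1)$. This exceeds $2\av F$ when $L$ is a large absolute constant. The two claims of Lemma 8 give (b) and the lower bound in (\ref{up}). $\quad\Box$

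{\bf Remark:} The fraction of edges in (a) must tend to zero with $\varepsilon$. For $p\le1/3$ and $\varepsilon\le1/10$, add random edges to raise the density to $(1+5\varepsilon)p$. This multiplies $f_0$ by at most $1-1.8\varepsilon$. By (\ref{U}), $O(\varepsilon\bar m)$ changes then bring $F$ below $(1-\varepsilon)\av F$.

\section{Graph Bipartitioning and Equal-Size Q-Potts Partitions}
Fix $q\ge2$ and let $q$ divide $N$. If $e(\sigma)$ is the number of edges inside groups, put
\begin{equation}
E_q(G)=\frac1N\max_\sigma\Big(e(\sigma)-\frac mq\Big),
\end{equation}
where $\sigma$ ranges over the partitions into $q$ equal groups. The bipartitioning optimum of \cite{ZL} at zero magnetization is $-4E_2$.

{\bf Theorem 6} \emph{For fixed $q\ge2$ and $N$ divisible by $q$, Theorem 5 holds for $F=E_q$, with $C$ and $N_0$ also depending on $q$.}

{\bf Proof of Theorem 6} Let $\rho$ be uniform, $P=P_\rho>0$ and $f_0=\sqrt\nu$. Take $\xi=c_1\varepsilon\le1/q$, where $c_1$ now depends on $q$. For every fractional partition, $\tau_i\cdot\tau_j=x_i\cdot x_j-1/q$. So a partition into equal groups has
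$$e(\sigma)-m/q=\tfrac12\tr(\tau^TA\tau)\le\sqrt\nu\,h_G(\tau),$$
and Theorem 2 gives (\ref{U}).

For (\ref{L}), take $G'$ and $x$ from Theorem 3 with $\eta=\xi^5$. The column sums of $x$ equal $N/q$. We round $x$ while keeping them fixed, by the pipage method \cite{AS}.

The non-integer entries of $x$ form a bipartite graph on the rows and columns. No vertex has degree one, because the row and column sums are integers. So if this graph has an edge, it has a cycle. Let $Z$ have alternating entries $\pm1$ on the cycle and zeros elsewhere. Each column of $Z$ has at most two nonzero entries. Hence the coefficient of $t^2$ in $\frac12\tr((\tau+tZ)^TA'(\tau+tZ))$ is at least $-q$.

Choose the sign of $t$ so that the linear term is nonnegative, and move until one more entry becomes an integer. Then $|t|\le1$, and the loss is at most $q$. After at most $qN$ steps we have a partition into equal groups. The total loss is at most $q^2N\le\xi N\sqrt\nu$, which proves (\ref{L}).

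As $|F|\le N$, we again have $\av F=(P+O(\xi))f_0$, and (a) and the upper bounds in (c) follow. A network with one edge has $F\le1/N$, which gives the lower bound in (\ref{down}). Lemma 8 with $k=q$ gives (b) and the lower bound in (\ref{up}). $\quad\Box$

{\bf Remark:} The martingale bounds of \cite{ZL} are the same for every magnetization, but the true lower tails are not. Fix $\mu\ne0$, and let $T$ be the maximum of $s^TAs/N$ over $s\in\{\pm1\}^N$ with $\sum_is_i=\mu N$. By (\ref{cut}), $T=\mu^2Np+O(\sqrt d)$ with probability at least $1-e^{-N}$. Lowering $p$ by $L\sqrt d/N$ therefore lowers $T$ by at least $(L\mu^2-C)\sqrt d$. The change of measure in Lemma 8 gives $\PP(T\le\av T-\sqrt d)\ge e^{-C(\mu)N}$ for large $d$. So at the scale $\sqrt d$, the improvement of the speed fails for unequal groups.

\section{K-bound Networks}
The edges of a K-bound or regular network are dependent. The speed $\bar m$ lets us treat these ensembles by direct conditioning. In the next theorem, $\av F$ is still the average over the unconditioned $ER[N,p]$ ensemble.

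{\bf Theorem 7} \emph{After enlarging $C$, statement (a) of Theorems 5 and 6 also holds when $G$ is drawn from either of the following ensembles:}

\emph{(i) $ER[N,p]$ conditioned on all degrees being at most $K$, for an integer $K\ge d$;}

\emph{(ii) the uniform $K$-regular network, where $K=p(N-1)$ is an integer and $KN$ is even.}

{\bf Proof of Theorem 7} Both ensembles are $ER[N,p]$ conditioned on an event. In (i), each degree is at most $K$ with probability at least $1/2$. These events are decreasing, so by Harris' inequality their intersection has probability at least $2^{-N}$.

In (ii), the enumeration of regular graphs, completed for all degrees by Liebenau and Wormald \cite{LW}, shows that the event has probability
$$(\sqrt2e^{1/4}+o(1))\left[\binom{N-1}Kp^K(1-p)^{N-1-K}\right]^N\ge(c/\sqrt d)^N .$$
In both cases, conditioning multiplies the failure probability by at most $d^N$. Let $C_1$ be the constant of Theorem 5 or 6. If $d\ge\varepsilon^{-C}$ with $C$ large enough, then $N\log d\le\frac12\varepsilon^{C_1}\bar m$, and the claim follows. $\quad\Box$

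\section{Conclusion}
We considered a fixed relative change $\varepsilon$ of the modularity, or of the equal-size partitioning optimum, on large ER networks with $\varepsilon^{-C}\le d\le N/2$. For an increase, the bounded difference method gives the correct order in $N$ and $d$, both for the number of edge changes and for the large deviation speed. For a decrease, the number of changes is larger by the factor $\sqrt d$ and the speed is larger by the factor $d$. Neither factor can be improved.

Our dependence on $\varepsilon$ is polynomial, but we have not found the optimal exponents. Small average degrees and Chung--Lu networks are not covered. In the latter case an optimal partition may be correlated with the node weights, and then a single centering condition no longer gives (\ref{stat}) for each class of nodes.

\end{document}
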